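\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\ld}{\lambda}
\newcommand{\A}{\mathscr{A}}

\begin{document}
\title{A Short Existence Proof for Pareto Optimal Supervisors in Similarity-Based Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete event system with finitely many events, Cao and Ying proved that a nonempty prefix closed specification admits a Pareto optimal supervisor within distance $\ld$ if and only if it is $\ld$-controllable. Their proof enlarges a realization and then shrinks it by Zorn's Lemma. We prove the same theorem by a single pass through the strings, agreeing with the specification whenever this is still possible. The proof uses one inequality for the Baire metric, and it needs neither supremal and infimal controllable languages nor Zorn's Lemma. It also retains the conclusion that every supervisor within distance $\ld$ is matched or improved by a Pareto optimal one.
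\end{abstract}

\begin{IEEEkeywords}
Supervisory control, $\ld$-controllability, Baire metric, Pareto optimality, lexicographic order.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} the supervisory control theory of Ramadge and Wonham \cite{RW87}, a discrete event system (DES) can be made to follow a specification exactly only if the specification is controllable. Several weaker control objectives have been studied. Chen and Lafortune \cite{CL91} allowed some blocking in return for more of the desired behavior, and Lafortune and Lin \cite{LL91} distinguished the behavior that is desired from the behavior that is merely tolerated.

Cao and Ying \cite{CY06} expressed tolerance through a metric on languages. They call a specification $K$ \emph{$\ld$-controllable} when some controllable language, a \emph{realization}, lies within distance $\ld$ of it. A good realization should contain much of $K$ and little else. The main theorem of their paper \cite[Theorem 5]{CY06} states that, for nonempty prefix closed $K$, a supervisor that stays within distance $\ld$ and is Pareto optimal for these two aims exists exactly when $K$ is $\ld$-controllable.

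The proof in \cite{CY06}, which is the only one known to us, treats the two aims in turn. First it adds to a given realization a supremal set of strings of $K$, described through infimal controllable superlanguages in the manner of \cite{CL91} (Lemma 2 and Proposition 5 there). Next it shows that the distance bound survives intersections of decreasing chains, using the fact that distances to languages are attained, and applies Zorn's Lemma to remove strings outside $K$ (Lemmas 1, 3, and 4 there). A final case analysis shows that the two stages together give Pareto optimality. Some later work has a related theme but concerns different problems. Pantelic and Lawford \cite{PL12} minimize a pseudometric between probabilistic systems, while the ``similarity control'' of \cite{LT23,WZG26} refers to simulation relations between nondeterministic automata.

This paper gives a proof in one stage. We regard both a missing string of $K$ and an extra string outside $K$ as an \emph{error}, so that Pareto optimality means having a minimal set of errors. We then list all strings and avoid an error at each of them in turn whenever possible. The resulting language is a realization, because for prefix closed languages this property can be tested on finitely many strings at a time. Its optimality is immediate from the rule that defines it.

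The general devices used here are not new. Minimal symmetric differences are used to define database repairs \cite{ABC99}. Lexicographic optima are well known to be Pareto optimal \cite[Lemma 5.2]{E05}, and in DES, priority orders on events have been used to construct maximal control policies \cite{BLL96}. Making countably many decisions while keeping each finite stage feasible is the method of K\"onig's infinity lemma \cite{K27} and of Lindenbaum's lemma in logic. Our contribution is to observe that these devices, together with Lemma~\ref{Llocal} below, replace both stages of the original argument. No result of \cite{CY06} is assumed.

Section II fixes the notation, and Section III gives the facts about the metric and about realizations. The theorem is proved in Section IV. Section V carries out the construction for a small plant, and Section VI discusses its limits.

\section{Preliminaries}
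Throughout, $E$ is a finite set of events and $E_{uc}\subseteq E$ consists of the uncontrollable ones. We write $E^*$ for the set of finite strings over $E$, $\epsilon$ for the empty string, $l(s)$ for the length of $s$, and $\overline{N}$ for the set of prefixes of strings in $N$. The plant is a deterministic automaton $G$, possibly with infinitely many states. Its language $L(G)\subseteq E^*$ is nonempty and prefix closed.

A supervisor $S$ assigns to each $s\in L(G)$ a set of enabled events $S(s)\supseteq E_{uc}$. The controlled behavior $L(S/G)$ is the smallest language that contains $\epsilon$ and, with each $s$, contains every $se\in L(G)$ such that $e\in S(s)$. A language $N\subseteq L(G)$ is \emph{controllable} when $\overline{N}E_{uc}\cap L(G)\subseteq\overline{N}$. We use the basic fact \cite{RW87} that the languages $L(S/G)$ are precisely the nonempty, prefix closed, controllable sublanguages of $L(G)$. Such a language $N$ is obtained from the supervisor $S(s)=E_{uc}\cup\{e:se\in N\}$.

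The following distances are those of \cite{CY06}. Let $\rho$ be a metric on $E$ with values in $[0,1]$, extended by $\rho(\epsilon,\epsilon)=0$ and $\rho(e,\epsilon)=\rho(\epsilon,e)=1$ for $e\in E$. Let $s_i$ denote the $i$th event of $s$, with $s_i=\epsilon$ for $i>l(s)$. The \emph{Baire metric} on $E^*$ is
$$d(s,t)=\sum_{i\geq1}2^{-i}\rho(s_i,t_i).$$
For a language $A$, put $d(s,A)=\inf_{t\in A}d(s,t)$, with $d(s,\emptyset)=1$. The \emph{Hausdorff distance} $d(A,B)$ is the least $\ld\geq0$ such that $d(s,B)\leq\ld$ for all $s\in A$ and $d(s,A)\leq\ld$ for all $s\in B$. All these distances are at most $1$.

\section{Metric Controllability}
Let $s|_n$ be the prefix of $s$ of length $\min\{n,l(s)\}$. Since $d(s|_n,t|_n)$ is the $n$th partial sum of the series for $d(s,t)$, we have
\begin{equation}\label{Etrunc}
d(s|_n,t|_n)\leq d(s,t).
\end{equation}
This inequality, which is also used within proofs in \cite{CY06}, is all that the main theorem requires of the Baire metric.

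Fix $\ld\in[0,1]$ and a specification $K\subseteq L(G)$.

\begin{Def}
As in \cite{CY06}, a \emph{realization} of $K$ is a controllable language $R\subseteq L(G)$ with $d(R,K)\leq\ld$, and $K$ is \emph{$\ld$-controllable} if it has a realization. We call a language \emph{admissible} if it is a nonempty prefix closed realization of $K$.
\end{Def}

Thus the admissible languages are the behaviors $L(S/G)$ that satisfy $d(L(S/G),K)\leq\ld$. As in \cite[Remark 1]{CY06}, one obtains such a language by taking a prefix closure.

\begin{Lem}\label{Lstart}
If $K$ is nonempty, prefix closed, and $\ld$-controllable, then an admissible language exists.
\end{Lem}
\begin{IEEEproof}
Let $R$ be a realization. If $R=\emptyset$, then $\ld=1$ and $L(G)$ is admissible. Otherwise $\overline{R}$ is nonempty, prefix closed, and controllable. For $s\in K$ we have $d(s,\overline{R})\leq d(s,R)\leq\ld$. Each string of $\overline{R}$ has the form $r|_n$ with $r\in R$, and since $K$ is prefix closed, (\ref{Etrunc}) gives $d(r|_n,K)\leq d(r,K)\leq\ld$. So $\overline{R}$ is admissible.
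\end{IEEEproof}

For completeness we also derive the test for $\ld$-controllability given in \cite[Theorem 1]{CY06}. It is not used later. The deduction is the original one, with a shorter argument that distances are attained. Let $B$ be the set of $r\in L(G)$ such that $d(r,t)\leq\ld$ for some $t\in K$. Let $B^\uparrow$ be the union of all controllable sublanguages of $B$, which is itself controllable.

\begin{Prop}
A language $K\subseteq L(G)$ is $\ld$-controllable exactly when $d(B^\uparrow,K)\leq\ld$.
\end{Prop}
\begin{IEEEproof}
If the inequality holds, then $B^\uparrow$ is a realization. Conversely, let $R$ be a realization. We may assume $K\neq\emptyset$, as otherwise $B^\uparrow=K$. Take $r\in R$ and put $n=l(r)$. Then $d(r,t)=d(r,t|_n)+\sum_{n<i\leq l(t)}2^{-i}$, so among the strings $t\in K$ with a given $t|_n$, a shortest one is nearest to $r$. There are finitely many possible $t|_n$, hence $d(r,K)$ is attained and $r\in B$. Therefore $R\subseteq B^\uparrow\subseteq B$. The first inclusion gives $d(s,B^\uparrow)\leq\ld$ for $s\in K$, and the second gives $d(s,K)\leq\ld$ for $s\in B^\uparrow$.
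\end{IEEEproof}

\section{Optimality of Realizations}
The problem posed in \cite{CY06} is the following.

\emph{Optimal Control Problem (OCP):} For a nonempty $K\subseteq L(G)$ and $\ld\in[0,1]$, find a supervisor $S$ whose behavior $N=L(S/G)$ has two properties:
\begin{enumerate}
\item $d(N,K)\leq\ld$, that is, $N$ is admissible.
\item $N$ is \emph{Pareto optimal}: no admissible $M\neq N$ satisfies both $M\cap K\supseteq N\cap K$ and $M\setminus K\subseteq N\setminus K$.
\end{enumerate}

The first assertion below is \cite[Theorem 5]{CY06}. The second is the additional information supplied by the original proof.

\begin{Thm}\label{Tmain}
Let $K\subseteq L(G)$ be nonempty and prefix closed, and let $\ld\in[0,1]$. Then OCP is solvable if and only if $K$ is $\ld$-controllable. Moreover, for every admissible language $N_0$ there is a solution $S$ with
$$L(S/G)\cap K\supseteq N_0\cap K\quad\mbox{and}\quad L(S/G)\setminus K\subseteq N_0\setminus K.$$
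\end{Thm}

The proof needs one more lemma. We say that languages $M$ and $N$ \emph{agree on} a set $F$ if $M\cap F=N\cap F$.

\begin{Lem}\label{Llocal}
Let $N\subseteq E^*$. If for every finite $F\subseteq E^*$ some admissible language agrees with $N$ on $F$, then $N$ is admissible.
\end{Lem}
\begin{IEEEproof}
Given $s\in E^*$, take an admissible $M$ that agrees with $N$ on the finitely many strings of length at most $l(s)+1$. Since $\epsilon\in M$, we have $\epsilon\in N$.

Suppose $s\in N$. Then $s\in M$, so $s\in L(G)$ and $d(s,K)\leq\ld$. Also, the prefixes of $s$ and the strings in $sE_{uc}\cap L(G)$ lie in $M$, and hence in $N$.

Suppose $s\in K$. For each $t\in M$, the prefix $t|_{l(s)}$ lies in $M$, hence in $N$, and by (\ref{Etrunc}) it is at least as close to $s$ as $t$ is. So $d(s,N)\leq d(s,M)\leq\ld$.

As $s$ was arbitrary, $N$ is a nonempty, prefix closed, controllable sublanguage of $L(G)$ with $d(N,K)\leq\ld$.
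\end{IEEEproof}

Define the set of \emph{errors} of a language $M$ by $\Delta(M)=(K\setminus M)\cup(M\setminus K)$. The two inclusions in the definition of Pareto optimality together say that $\Delta(M)\subseteq\Delta(N)$.

\begin{IEEEproof}[Proof of Theorem \ref{Tmain}]
If $S$ solves OCP, then $L(S/G)$ is a realization, so $K$ is $\ld$-controllable. Conversely, if $K$ is $\ld$-controllable, then an admissible language exists by Lemma~\ref{Lstart}. It therefore suffices, given an admissible $N_0$, to find an admissible Pareto optimal $N$ with $\Delta(N)\subseteq\Delta(N_0)$.

List the strings of $E^*$ without repetition as $w_1,w_2,\ldots$. Let $\A_0$ be the class of admissible languages $M$ with $\Delta(M)\subseteq\Delta(N_0)$. It contains $N_0$. Obtain $\A_i$ from $\A_{i-1}$ by the following rule:
\begin{quote}
If some member of $\A_{i-1}$ has no error at $w_i$, discard all members that have an error at $w_i$. Otherwise discard nothing.
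\end{quote}
Each $\A_i$ is nonempty, and either all its members contain $w_i$ or none does. Let $N$ consist of those $w_i$ for which the first alternative holds. Since the classes decrease,
\begin{equation}\label{Eagree}
\mbox{every member of $\A_i$ agrees with $N$ on $\{w_1,\ldots,w_i\}$.}
\end{equation}
Hence $N$ is admissible by Lemma~\ref{Llocal}. Also by (\ref{Eagree}), each error of $N$ is an error of some member of $\A_0$, so $\Delta(N)\subseteq\Delta(N_0)$.

Now let $M$ be admissible with $\Delta(M)\subseteq\Delta(N)$. Then $M\in\A_0$. A language discarded at step $i$ has an error at $w_i$ where $N$ has none, so $M$ is never discarded. By (\ref{Eagree}), $M=N$. Thus $N$ is Pareto optimal.
\end{IEEEproof}

The same proof covers two further situations.

\begin{Rem}\label{Rext}\

1) The assumption that $K$ is prefix closed was used only in Lemma~\ref{Lstart}. So for any nonempty $K\subseteq L(G)$, OCP is solvable as soon as some supervisor satisfies $d(L(S/G),K)\leq\ld$. In this generality $\ld$-controllability is not enough. For $L(G)=\{\epsilon,a\}$, the language $K=\{a\}$ is $0$-controllable, but every $L(S/G)$ contains $\epsilon$, and $d(\epsilon,K)=1/2$.

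2) Let $P$ be the projection that erases the unobservable events, and allow only supervisors for which $S(s)$ depends on $P(s)$ alone. By \cite{LW88}, their behaviors are exactly the nonempty, prefix closed, controllable languages $N\subseteq L(G)$ that are \emph{observable}: if $s,t,se\in N$, $te\in L(G)$, and $P(s)=P(t)$, where $e\in E$, then $te\in N$. Each instance of this condition involves at most four strings. Hence Lemma~\ref{Llocal} remains true when observability is added to the definition of admissibility, and the construction applies unchanged. Consequently, if some such supervisor satisfies $d(L(S/G),K)\leq\ld$, then one of them is Pareto optimal among all those that do.
\end{Rem}

\section{Illustrative Example}
Consider a machine that processes parts (event $a$) until it is stopped by a quick routine ($b$) or a slow routine ($c$). The quick routine may be followed by a fault ($u$), which is the only uncontrollable event. We want quick stops and no faults, so
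$$L(G)=a^*\{\epsilon,b,bu,c\},\qquad K=a^*\{\epsilon,b\}.$$
Let $\rho(b,c)=1/2$, let all other pairs of distinct events be at distance $1$, and take $\ld=1/4$. Then $d(b,c)=d(ab,a)=1/4$ and $d(ab,ac)=1/8$, and every string that begins with $aa$ is within $1/4$ of $aa$. It follows that every prefix closed $M$ with
\begin{equation}\label{Eex}
\{\epsilon,a,aa,c\}\subseteq M\subseteq a^*\cup\{c,ac\}
\end{equation}
is admissible. We start from $N_0=\{\epsilon,a,aa,c,ac\}$.

Any $M\in\A_0$ contains $\{\epsilon,a,aa\}$ and is contained in $K\cup\{c,ac\}$. It contains no string $a^kb$, because controllability would then force $a^kbu\in M$. It must contain $c$, because all its other strings are at distance at least $1/2$ from $b\in K$. Therefore $\A_0$ consists exactly of the prefix closed languages satisfying (\ref{Eex}).

List the strings by increasing length. The step for $ac$ discards the languages that contain $ac$. For each $k\geq3$, the step for $a^k$ discards those that lack $a^k$. No other step discards anything; in particular, the errors at $c$ and at the strings $a^kb$ are shared by all members and remain. The outcome is the Pareto optimal realization $N=a^*\cup\{c\}$. The same rule has both removed an unwanted string from $N_0$ and added infinitely many desired ones.

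\section{Conclusion and Discussion}
We have derived the existence theorem of Cao and Ying, under its original hypotheses, from the truncation inequality (\ref{Etrunc}) and one lexicographic selection. The argument applies equally to any other $[0,1]$-valued metric on strings that satisfies (\ref{Etrunc}). Like the original, it is an existence proof. Each step asks a question about a possibly infinite class of languages, and we do not claim that the resulting supervisor is computable or has finitely many states.

Observability and nonblocking are named in \cite{CY06} as topics for further study. Remark~\ref{Rext} extends the existence of Pareto optimal supervisors to partial observation, provided that the distance bound can be met. The corresponding statement for nonblocking supervisors is false. Take $L(G)=u^*\{\epsilon,a\}$ with marked strings $u^*a$, and let $E_{uc}=\{u\}$, $K=u^*$, and $\ld=1/2$. The admissible languages are $N_I=u^*\cup\{u^ia:i\in I\}$, where $I$ is any set of nonnegative integers. Such a language is nonblocking, meaning that each of its strings extends within it to a marked string, exactly when $I$ is infinite. Deleting one element of $I$ then gives a strictly better nonblocking language, so none is Pareto optimal. An existence theorem for nonblocking supervisors therefore needs an additional hypothesis.

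\end{document}
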